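# Generic Simultaneous Stabilization via Total Positivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many generic linear plants with $m$ inputs and $p$ outputs can one linear time-invariant controller stabilize? We show that the answer is exactly $m+p-1$ for continuous-time plants of order at least $\min(m,p)$, when either the plants or the controller are required to be strictly proper. With fewer than $m+p$ plants, a controller whose order is linear in the largest plant order generically achieves any decay rate. With $m+p$ plants, there is an open set on which every controller, whatever its order, leaves a real unstable pole in one of the loops. The obstruction is explicit and comes from the totally positive Grassmannian. When plants and controller may both have direct feedthrough, we prove a weaker statement: for plants of large order and controllers of bounded order, the number is less than $(m+p)(2+\log_2\min(m,p))^2$.**

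***Index Terms*—Fixed-order controller design, genericity, Grassmannians, simultaneous stabilization, total positivity.**

## I. Introduction

Stabilizing several plants with one controller is a basic problem of robust design, and it is hard even for three scalar plants. Blondel's Belgian chocolate problem [1] is an instance of that case. Burke, Henrion, Lewis, and Overton [2] attacked it by minimizing the largest real part of the poles over controllers of fixed order. They traced its difficulty to the near cancellation of an unstable pole and zero, and hoped that the example would be instructive more widely. Recent preprints determine its threshold, with and without a bound on the order [11], [19]. Here we ask at what number of plants such obstructions first become unavoidable for multivariable systems.

Consider $r$ real continuous-time plants $(A_i,B_i,C_i,D_i)$ with $m$ inputs, $p$ outputs, orders $\nu_i$, and transfer functions $P_i$. Each is connected by $u=Ky$ to the same real controller $(A_c,B_c,C_c,D_c)$, which has order $q$ and transfer function $K$. Except in Section IV, we work in one of two settings:

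- **(P)** the plants are strictly proper ($D_i=0$) and $D_c$ is free;
- **(C)** the controller is strictly proper ($D_c=0$) and the $D_i$ are free.

The $i$th closed loop then has the monic characteristic polynomial

$$\psi_i(s)=\det(sI-A_i)\det(sI-A_c)\det\big(I-K(s)P_i(s)\big).$$

The controller *stabilizes* the $r$-tuple if all roots of all the $\psi_i$ have negative real part. The stabilizable $r$-tuples form an open set in the space of plant matrices.

*Problem 1.1:* For which $r$ is this open set dense?

*Problem 1.2:* For which $r$ is there a $q$ such that the $r$-tuples stabilizable with order at most $q$ are already dense?

These questions go back to Saeks and Murray [16] and to Vidyasagar and Viswanadham [18]. Ghosh and Byrnes [7] showed that $r\le\max(m,p)$ suffices, and that this is sharp when $\min(m,p)=1$; see also [17]. Ghosh and Wang [8], [9] reached $r<m+p$, proving generic simultaneous pole assignability when the plant orders are not too different.

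For pole assignment, a count of parameters gives a matching upper bound: the controller has $q(m+p)+mp$ essential parameters, and the loops have $rq+\sum\nu_i$ poles. Stability is an open condition, so this count says nothing about it. To our knowledge, no matching upper bound for stabilization has been published when $\min(m,p)\ge2$.

We solve both problems, in both settings, for all plant orders $\nu_i\ge\min(m,p)$. The answer to each is

$$r\le m+p-1.$$

The main contribution is necessity (Theorem 2.3), which holds against controllers of every order. For sufficiency (Theorem 3.5), the count $r<m+p$ is that of [8], [9], and the idea of perturbing a dependent compensator is also known [15]. What we add is a way to meet the feedthrough constraint at bounded order, with no relation among the $\nu_i$.

Section II constructs the obstruction and Section III the controllers. Section IV allows feedthrough in both plants and controller, and uses near cancellation to bound the answer to Problem 1.2 for plants of large order. Section V concludes.

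## II. Analysis of the Obstruction

Put $n=m+p$. Transposing all matrices interchanges $m$ and $p$, so we assume throughout that $m\le p$. Set $\kappa=1$ in setting (P) and $\kappa=0$ in setting (C).

For an $m\times n$ or $n\times m$ matrix $M$, let $\mu(M)$ be the vector of its maximal minors $\mu_J(M)$, indexed by the $m$-subsets $J$ of $\{1,\dots,n\}$ taken in increasing order. Such vectors form a closed cone, cut out by the Plücker relations. The Cauchy–Binet formula reads $\det(WG)=\langle\mu(W),\mu(G)\rangle$.

We also use a standard consequence of the Schur complement formula. If $P=D+C(sI-A)^{-1}B$ has order $\nu$, then $\det(sI-A)$ times a $k\times k$ minor of $P$ is a polynomial in $s$ and the entries of $(A,B,C,D)$. Its degree in $s$ is at most $\nu$, and at most $\nu-k$ if $D=0$.

### A. The Simplest Case

It is classical that the two plants $\pm1/(s-4)$ cannot be stabilized together. We give a proof that generalizes. Write $K=y/x$ with $x$ monic, and put $w_1=sx-y$, $w_2=sx+y$, and $t=2/s$. Then

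$$\psi_1=(1-t)w_1-tw_2,\qquad \psi_2=-tw_1+(1-t)w_2 .$$

Stability would make $\psi_1$ and $\psi_2$ positive for $s\ge1$. For large $s$, the point $(w_1,w_2)$ lies in the positive quadrant. As $s$ decreases it cannot reach the side $w_i=0$, because $\psi_i\le0$ there. It is therefore still in the quadrant at $s=1$, where $\psi_1=-w_1-2w_2<0$. This is a contradiction.

### B. The General Case

We replace the quadrant by the set of matrices whose maximal minors are all positive. There are $\binom nm$ minors, but only $n$ of them need to be guarded, and one plant will guard each.

A *cyclic interval* is a set of indices that are consecutive modulo $n$. The signed shift

$$S(x_1,\dots,x_n)=\big((-1)^{m-1}x_n,\,x_1,\dots,x_{n-1}\big)$$

permutes maximal minors cyclically and preserves their signs. The following fact belongs to the theory of the totally nonnegative Grassmannian [14]. We include a proof.

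*Lemma 2.1 (Cyclic Minors):* Suppose that all maximal minors of a real $m\times n$ matrix are nonnegative, and that those indexed by cyclic intervals are positive. Then all are positive.

*Proof:* We use induction on $m$, the case $m=1$ being trivial. Let $H=\{1,\dots,m-1\}$, and suppose that $\mu_{H\cup j}=0$ for some $j\notin H$. Then $m<j<n$. For $a\in H$ and $L=H\setminus a$, the three-term Plücker relation is

$$\mu_{H\cup j}\,\mu_{L\cup\{m,n\}}=\mu_{H\cup m}\,\mu_{L\cup\{j,n\}}+\mu_{H\cup n}\,\mu_{L\cup\{m,j\}} .$$

Since $\mu_{H\cup n}>0$, we get $\mu_{L\cup\{m,j\}}=0$. By Cramer's rule, column $j$ then has all coordinates zero in the basis of the first $m$ columns. This is impossible, because $j$ lies in a cyclic interval. Applying the shift, we conclude that $\mu_{H\cup j}>0$ for every cyclic interval $H$ of length $m-1$ and every $j\notin H$.

Now make the first column the first unit vector by row operations of determinant one, and delete the first row and column. The resulting matrix has maximal minors $\mu_{1\cup J}$. If $J$ is a cyclic interval of $\{2,\dots,n\}$, then either $J$ or $1\cup J$ is a cyclic interval of $\{1,\dots,n\}$, so $\mu_{1\cup J}>0$. By induction, every minor containing column 1 is positive. The shift gives the rest. □

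*Lemma 2.2 (Moving Walls):* Let $I_1,\dots,I_n$ be the cyclic intervals of length $m$. There are real $n\times m$ matrices $\Phi$ and $M_i(t)=E_i+tF_i$, $1\le i\le n$, such that:

1. all entries of $\mu(\Phi)$ are positive, and the columns of each $F_i$ lie in the column space of $\Phi$;
2. $\mu_{I_i}(E_i)>0$, and the other maximal minors of $E_i$ vanish;
3. $\mu_J(M_i(t))<0$ for $J\ne I_i$ and $0<t\le3$;
4. $\mu_{I_i}(M_i(t))<0$ for $1<t\le3$.

*Proof:* Put $\theta_j=(j-\frac12)\pi/n$ and $x_j=b-\cot\theta_j$, with $b$ so large that $0<x_1<\dots<x_n$. Define

$$\Phi_{jk}=x_j^{k-1}\sin^{m-1}\theta_j .$$

By Vandermonde's formula, every minor of $\Phi$ on consecutive columns is positive. The column space of $\Phi$ consists of the vectors $(f(\cos\theta_j,\sin\theta_j))_j$, where $f$ is a binary form of degree $m-1$. On this space $S$ acts by rotating $f$ through $\pi/n$, so the space is invariant under $S$.

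Let $\Lambda$ be diagonal with entries $\lambda_1=-1$ and $\lambda_k=\epsilon^{k-1}$ for $k\ge2$. Let $E$ be $\Phi$ with its first $p$ rows replaced by zero. Put $M(t)=E+t\Phi\Lambda$ and $I_0=\{p+1,\dots,n\}$. Then

$$\mu_{I_0}(M(t))=\mu_{I_0}(\Phi)\,(1-t)\prod_{k\ge2}(1+t\epsilon^{k-1}).$$

If $J\setminus I_0$ has $d\ge1$ elements, Laplace expansion along those rows gives

$$\mu_J(M(t))=t^d\sum_{|L|=d}\pm\prod_{k\in L}\lambda_k\prod_{k\notin L}(1+t\lambda_k)\,\det\Phi[J\setminus I_0,L]\,\det\Phi[J\cap I_0,L^c].$$

The term $L=\{1,\dots,d\}$ carries a plus sign, and every other term has higher order in $\epsilon$. Hence

$$\mu_J(M(t))=-t^d\epsilon^{d(d-1)/2}\big(c_J+O(\epsilon)\big),\qquad c_J>0,$$

uniformly for $0<t\le3$. For small $\epsilon>0$, the matrix $M(t)$ therefore has the four properties for the interval $I_0$. Its shifts $S^iM(t)$ have them for the other intervals. □

We now prove the main result.

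*Theorem 2.3 (Obstruction for $m+p$ Plants):* In setting (P) or (C), let $r\ge m+p$ and let all $\nu_i\ge\min(m,p)$. There is a nonempty open set of $r$-tuples for which every controller, of any order, leaves some $\psi_i$ with a real root in $[1,\infty)$.

*Proof:* It suffices to take $r=n$. Let $T$ be the invertible matrix whose first $m$ rows are $\Phi^T$ and whose last $p$ rows are a basis of the left kernel of $\Phi$. By property 1 of Lemma 2.2,

$$TM_i(t)=\begin{bmatrix}Q_i(t)\\ N_i\end{bmatrix}$$

with $N_i$ constant. By property 2, $\det Q_i(0)=\langle\mu(\Phi),\mu(E_i)\rangle>0$. Fix $t_0\in(0,1)$ with all $\det Q_i(t_0)>0$, and define constant matrices $A_i^0$ and $C_i^0$ by

$$TM_i(t_0+2/s)\,Q_i(t_0)^{-1}=\begin{bmatrix}I-A_i^0/s\\ C_i^0\end{bmatrix}.$$

As nominal plants take $(A_i^0,I,C_i^0,0)$ in setting (P) and $(A_i^0,I,C_i^0A_i^0,C_i^0)$ in setting (C). In both cases $s^\kappa P_i=C_i^0(I-A_i^0/s)^{-1}$. Append $\nu_i-m$ decoupled modes at $-1$.

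For arbitrary plants of the given orders, define

$$g_i(s)=s^{-\nu_i}\det(sI-A_i)\;\mu\left(T^{-1}\begin{bmatrix}I\\ s^\kappa P_i(s)\end{bmatrix}\right).$$

This is a polynomial in $1/s$ of degree at most $\nu_i$, whose coefficients are continuous in the plant. For the nominal plants it is a positive multiple of $\mu(M_i(t_0+2/s))$. Properties 3 and 4 therefore give

$$g_i(s)_J<0\quad(J\ne I_i,\ 1\le s\le\infty),\qquad g_i(1)_J<0\quad(\text{all }J).\tag{2.4}$$

By compactness, (2.4) holds on a neighborhood of the nominal tuple. Take any tuple in that neighborhood and any controller, and put

$$w(s)=s^{-q}\det(sI-A_c)\;\mu\big([\,I,\ -s^{-\kappa}K(s)\,]\,T\big).$$

This too is a polynomial in $1/s$, and its values lie in the cone of vectors of maximal minors. Because $s^{-\kappa}K$ vanishes at infinity, $w(\infty)=\mu(\Phi)$ has positive entries. By Cauchy–Binet,

$$\langle w(s),g_i(s)\rangle=s^{-\nu_i-q}\psi_i(s).$$

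Suppose that no $\psi_i$ has a root in $[1,\infty)$. Since the $\psi_i$ are monic, all these inner products are positive there. If some entry of $w$ vanishes on $[1,\infty)$, consider the largest $s$ at which one does. There $w(s)\ge0$, so Lemma 2.1 gives $w(s)_{I_i}=0$ for some $i$. Then (2.4) gives $\langle w(s),g_i(s)\rangle\le0$, which is impossible. Hence all entries of $w(1)$ are positive. Now (2.4) gives $\langle w(1),g_1(1)\rangle<0$, a contradiction. □

Since the root lies in $[1,\infty)$, the same open set is also not stabilizable in discrete time.

## III. Construction of the Controllers

In the two lemmas of this section, $r=n-1$. We shall perturb a compensator for which all closed-loop determinants vanish identically. Its value at $s=\infty$ violates the feedthrough constraint, so we first study how that value can be corrected.

### A. The Problem at Infinity

Let $G=(G_1,\dots,G_r)$ be real $n\times m$ matrices of rank $m$. For a real $m\times n$ matrix $W$, put $L_i(W)=\det(WG_i)$. For a column $u$ and a row $y$,

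$$L_i(W+uy)=L_i(W)+y\,G_i\operatorname{adj}(WG_i)\,u.\tag{3.1}$$

Call $W$ *positive* for $G$ if all $L_i(W)>0$. A *step* is a change of rank at most one from a positive matrix to a positive matrix. The pair $(G,W)$ is *$k$-accessible* if, for all nearby pairs $(G',W')$ with $W'$ positive for $G'$, at most $k$ steps for $G'$ lead from $W'$ to a matrix of the form $[X,\,0]$ with $X$ square. This is an open condition on $(G,W)$.

Call $(G,W)$ a *corner* with active set $\mathcal I$ if $W$ has rank $m$, $L_i(W)>0$ for $i\notin\mathcal I$, and $WG_i$ has rank $m-1$ for $i\in\mathcal I$. For active $i$, write $\operatorname{adj}(WG_i)=b_ia_i$ with a column $b_i$ and a row $a_i$. Put $f_i=G_ib_i$, a nonzero vector in the $p$-dimensional space $\ker W$. The derivative of $L_i$ at $W$ is then $\Delta\mapsto a_i\Delta f_i$.

A corner is *general* if any $m$ or fewer of the $a_i$ are independent, and so are any $p$ or fewer of the $f_i$. Every corner becomes general after an arbitrarily small change of $G$. To see this, replace $G_i$ by $S_iG_i$, where $S_i$ is near the identity and preserves $\ker W$, so that $WS_i=R_iW$. Up to scalars, $a_i$ becomes $a_iR_i^{-1}$ and $f_i$ becomes $S_if_i$. The maps $R_i$ and $S_i|_{\ker W}$ can be chosen freely near the identity.

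*Lemma 3.2 (An Accessible Corner):* Suppose that $[I,\,0]$ is positive for $G^0$. Then there are $G$ arbitrarily near $G^0$ and $W$ such that $(G,W)$ is a general, $(m+r)$-accessible corner with all indices active.

*Proof:* The pair $(G^0,[I,\,0])$ is a corner with no active index. It is $m$-accessible, because a small right block can be cleared one row at a time. It therefore suffices to pass from a $k$-accessible corner with $|\mathcal I|\le n-2$ to a $(k+1)$-accessible corner with a larger active set.

Make the given corner $(G,W)$ general. Partition $\mathcal I=\mathcal I'\cup\mathcal I''$ with $|\mathcal I'|\le m-1$ and $|\mathcal I''|\le p-1$. There are a column $u\ne0$ and a row $y$, not identically zero on $\ker W$, with

$$a_iu=0,\ \ yf_i\ne0\quad(i\in\mathcal I'),\qquad a_iu\ne0,\ \ yf_i=0\quad(i\in\mathcal I'').\tag{3.3}$$

Fix $j\notin\mathcal I$. Adding a row $cW$ to $y$ preserves these properties. By (3.1), it changes the slope of the affine function $t\mapsto L_j(W+tuy)$ by $(cu)L_j(W)$. We may thus assume that this slope is negative. Let $t>0$ be the first value at which an inactive $L_i$ vanishes, and put $W^+=W+tuy$.

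We check that $(G,W^+)$ is a corner. If $cW^+=0$, then restricting to $\ker W$ gives $cu=0$, so $cW=0$ and $c=0$. For a newly active index, $W^+G_i$ is a singular rank-one modification of an invertible matrix, so it has rank $m-1$.

For $i\in\mathcal I'$ we have $a_iW^+G_i=0$. Conversely, if $cW^+G_i=0$, then multiplying by $b_i$ gives $cu=0$, and hence $cWG_i=0$. So the left kernel is unchanged and $a_i^+$ is a multiple of $a_i$. Also $yf_i^+\ne0$, since otherwise $WG_ib_i^+=0$ and $f_i^+$ would be a multiple of $f_i$. The symmetric argument shows that, for $i\in\mathcal I''$, the right kernel is unchanged, $f_i^+$ is a multiple of $f_i$, and $a_i^+u\ne0$.

To prove accessibility, consider the following equations for $(u',y')$:

$$y'G_i'\operatorname{adj}(W'G_i')\,u'=0\qquad(i\in\mathcal I).$$

At $(G',W')=(G,W^+)$ they read $(a_i^+u')(y'f_i^+)=0$, and $(u,y)$ solves them. Their differentials there are nonzero multiples of $a_i\,du'$ for $i\in\mathcal I'$ and of $dy'\,f_i$ for $i\in\mathcal I''$. These are independent. By the implicit function theorem, every nearby $(G',W')$ has a solution $(u',y')$ near $(u,y)$.

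Let $W'$ be positive for $G'$, and put $W''=W'-tu'y'$, which is near $W$. By (3.1), the determinants indexed by $\mathcal I$ are the same at $W''$ as at $W'$. The others are positive at $W''$ by continuity. So $W'\to W''$ is a step, and $k$ further steps suffice. □

### B. The Dynamic Problem

*Lemma 3.4 (A Perturbed Dependent Compensator):* Let $G_i(z)$ be real polynomial $n\times m$ matrices of degree at most $\nu$, where $\nu\ge1$. Suppose that $(G(0),W^*)$ is a general corner with all indices active. After adding arbitrarily small real constant matrices to the $G_i$, we can find a real polynomial matrix $W(z)$, with $W(0)$ arbitrarily near $W^*$, such that

$$\operatorname{Re}\det\big(W(z)G_i(z)\big)>0\qquad(|z|\le1,\ 1\le i\le r).$$

The degree of $W$ is $O(\nu)$, with a constant depending only on $m$ and $p$.

*Proof:* Consider lists $\lambda=(G_1,\dots,G_r,\Theta_1,\dots,\Theta_{m-1})$ of constant complex matrices, with $\Theta_i$ of size $n\times(p-1)$. Let $V_i$ be the left kernel of $G_i$. Call $\lambda$ *good* if the following hold.

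1. All $G_i$ and all $[G_i,\Theta_i]$ have full column rank. For $i<m$, let $\ell_i\subset V_i$ be the left kernel of $[G_i,\Theta_i]$, which is a line.
2. For each $i<m$, the other $m-2$ lines are independent modulo $V_i$. Then $U=\sum\ell_i$ has dimension $m-1$, and $U\cap V_i=\ell_i$.
3. $U\cap V_j=0$ for $j\ge m$.
4. The $p$ hyperplanes $U+V_j$, $j\ge m$, meet in a space $\mathcal W(\lambda)$ of dimension $m$.
5. $\mathcal W(\lambda)\not\subset U+V_i$ for $i<m$.

These conditions define an open set. Given the earlier ones, each fails only in codimension at least two. Indeed, conditions 1–4 ask for full rank of nonsquare matrices, of sizes $n\times m$ or $n\times(n-1)$, $(m-2)\times m$, $(m-1)\times m$, and $p\times(p+1)$. Condition 5 asks that the line $\mathcal W/U$ avoid a subspace of codimension two in $\mathbf C^n/U$. In each case the subspaces being tested depend equivariantly on the matrices not yet fixed, under a group acting transitively on their possible positions. So these codimensions are also the codimensions in $\lambda$.

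For good $\lambda$, the space $\mathcal W(\lambda)$ meets each $V_i$ in exactly a line. Choose a basis matrix for it and define $a_i$ and $f_i$ as before. Then $a_1,\dots,a_{m-1}$ are independent, no $a_j$ with $j\ge m$ lies in their span, and $f_m,\dots,f_r$ are independent. It follows that the $r$ forms $\Delta\mapsto a_i\Delta f_i$ are independent. To see this, test a linear relation on $\Delta=uy$ with $u\neq0$ and $a_1u=\dots=a_{m-1}u=0$. This removes the terms with $j\ge m$, and independence of the remaining $a_i$ removes the rest.

Now choose real $\Theta_i$ so that $\ell_i$ is spanned by $a_iW^*$, using the rows $a_i$ of the given corner. Because that corner is general, the resulting list $\lambda^*$ is good, and $\mathcal W(\lambda^*)$ is the row space of $W^*$.

For any $\lambda$, let $\lambda(z)$ be obtained by adding $G_i(z)-G_i(0)$ to its $i$th matrix, for $i\le r$. Bad lists have codimension at least two. Hence the $\lambda$ for which $\lambda(z)$ is bad for some $z\in\mathbf C$ lie in a hypersurface. Choose a real $\lambda$ near $\lambda^*$ and off this hypersurface. This fixes the constant perturbations of the $G_i$.

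The Plücker coordinates of $\mathcal W(\lambda(z))$ have degree $O(\nu)$. A minimal polynomial basis [6] is therefore a real matrix $W_0(z)$ of degree $O(\nu)$ whose rows are a basis of $\mathcal W(\lambda(z))$ for every $z\in\mathbf C$. After multiplication by a constant matrix, $W_0(0)$ is near $W^*$. We have $\det(W_0G_i)\equiv0$.

The linear map

$$\Delta\mapsto\big(\operatorname{tr}[\operatorname{adj}(W_0G_i)\,\Delta\,G_i]\big)_{i=1}^r$$

has a polynomial matrix of degree $O(\nu)$ and rank $r$ at every $z$. Its $r\times r$ minors thus have no common root. Bézout's identity and Cramer's rule give a real polynomial $\Delta(z)$ of degree $O(\nu)$ with image $(1,\dots,1)$. Then

$$\det\big((W_0+\epsilon\Delta)G_i\big)=\epsilon+O(\epsilon^2)$$

uniformly for $|z|\le1$. Take $W=W_0+\epsilon\Delta$ with $\epsilon>0$ small. □

*Theorem 3.5 (Fewer Than $m+p$ Plants):* In setting (P) or (C), let $r<m+p$, let all $\nu_i\ge\min(m,p)$, and put $\nu=\max\nu_i$. There is a constant $c=c(m,p)$ with the following property. For every $r$-tuple outside a proper algebraic set, and every $\beta\ge0$, some controller of order at most $c\nu$ puts all roots of all the $\psi_i$ in $\operatorname{Re}s<-\beta$.

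*Proof:* By adding plants, assume $r=n-1$. We first show that the tuples for which $\beta=0$ is achievable are dense.

We may assume that each $(A_i,B_i)$ is controllable and that $B_i$ has rank $m$. Put $z=1/(s+1)$. The controller form [12, Sec. 6.4] gives polynomial matrices $Q_i(z)$ and $N_i(z)$ with $\det Q_i(0)>0$ and

$$P_i=z^\kappa N_iQ_i^{-1},\qquad \det(sI-A_i)=(s+1)^{\nu_i}\frac{\det Q_i(z)}{\det Q_i(0)}.$$

The column degrees of $Q_i$ and $z^\kappa N_i$ are bounded by the controllability indices, which are all at least one. The realization depends continuously on coefficients within these bounds. So adding a small constant matrix to

$$G_i=\begin{bmatrix}Q_i\\ N_i\end{bmatrix}$$

amounts to a small change of the plant, within the same order and setting.

The matrix $[I,\,0]$ is positive for $G(0)$. Apply Lemmas 3.2 and 3.4. After a small change of the plants, we obtain $W$ such that no $\det(WG_i)$ vanishes on $\mathbf H=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. Moreover, at most $m+r$ steps lead from the value $W_\infty$ of $W$ at $s=\infty$ to a matrix $[X_\infty,\,0]$.

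To carry out a step $W_\infty\to W_\infty+uy$, replace $W$ by $W+h_\tau uy$, where

$$h_\tau(s)=\frac{\tau s}{1+\tau s}.$$

On $\mathbf H$ we have $|h_\tau|\le1$ and $0\le\operatorname{Re}h_\tau\le1$. Let $\tau\downarrow0$. For $|s|\le\tau^{-1/2}$, the change in $W$ tends to zero uniformly. For $|s|\ge\tau^{-1/2}$, by (3.1), the new determinant is uniformly close to

$$(1-h_\tau)L_i(W_\infty)+h_\tau L_i(W_\infty+uy).$$

The real part of this expression is bounded below by a positive constant. For small $\tau$, the determinants therefore still have no zero on $\mathbf H$.

Carry out the steps in turn, and then multiply by the scalar denominators $z+\tau(1-z)$, which do not vanish on $\mathbf H$. The result is a polynomial matrix $W=[X,\,Y]$ in $z$, of degree at most $k=O(\nu)$, with $X(0)$ invertible and $Y(0)=0$. Put

$$K=-z^{-\kappa}X^{-1}Y .$$

This is proper, and strictly proper when $\kappa=0$. Its observer form has order $q=mk$ and satisfies $\det(sI-A_c)=(s+1)^q\det X(z)/\det X(0)$. Since $I-KP_i=X^{-1}WG_iQ_i^{-1}$, the polynomial $\psi_i$ is a constant multiple of $(s+1)^{q+\nu_i}\det(WG_i)$. It is therefore stable.

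Shifting all state matrices by $\beta I$ shows that, for each $\beta$, the tuples achieving rate $\beta$ with order at most $c\nu$ form a dense open set. The intersection over all $\beta$ is dense by Baire's theorem and semialgebraic by the Tarski–Seidenberg theorem. Its complement thus lies in a proper algebraic set. □

Theorems 2.3 and 3.5 together answer both problems.

*Corollary 3.6 (The Threshold):* In setting (P) or (C), with all $\nu_i\ge\min(m,p)$, the answer to Problems 1.1 and 1.2 is $r\le m+p-1$.

## IV. Feedthrough in Both Plants and Controller

Now let the $D_i$ and $D_c$ all be free. Stabilization then includes the requirement $\det(I-D_cD_i)\ne0$, and $\psi_i$ is a nonzero multiple of the characteristic polynomial. The proof of Theorem 2.3 no longer applies, because $w(\infty)$ is not prescribed. We use instead the mechanism singled out in [2], the near cancellation of an unstable pole.

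Let $\mathrm{Gr}$ be the Grassmannian of $m$-dimensional subspaces of $\mathbf C^n$, and put $\ell=rmp$. Write points of $\mathbf P^\ell$ as $[t:N_1:\dots:N_r]$, with $N_i$ of size $p\times m$. Let $Z\subset\mathrm{Gr}\times\mathbf P^\ell$ be defined by

$$\det\left(W\begin{bmatrix}tI\\ N_i\end{bmatrix}\right)=0\qquad(1\le i\le r),$$

where $W$ is a basis matrix of the subspace.

*Lemma 4.1 (Cancellation):* Let all $\nu_i>md$. Suppose that, for some $q$, the tuples stabilizable with order at most $q$ are dense. Then every morphism $\mathbf P^1\to\mathbf P^\ell$ of degree $d$ lifts to $Z$.

*Proof:* Take real polynomials $t(s)$ and $N_i(s)$ of degree at most $d$, with $\deg t=d$. The plant $P_i=N_i/t$ has a realization of order $md$. Enlarge it to order $\nu_i$ with decoupled modes at $s=1$. Then the polynomial vector

$$g_i=\det(sI-A_i)\,\mu\left(\begin{bmatrix}I\\P_i\end{bmatrix}\right)$$

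vanishes at $s=1$.

Approximate this tuple by tuples stabilized with order at most $q$. The corresponding vectors $\det(sI-A_c)\,\mu([I,-K])$ have degree at most $q$. After normalization, a subsequence converges to a polynomial vector $w\ne0$ satisfying the Plücker relations. The polynomial $\langle w,g_i\rangle$ vanishes at $1$, and it is a limit of polynomials with no roots in the right half-plane. By Hurwitz's theorem, it is identically zero.

The existence of such a $w$ of degree at most $q$ is a Zariski closed condition on the coefficients of $(t,N_1,\dots,N_r)$. It therefore holds for all complex coefficients. Dividing $w$ by the common factor of its entries gives the lift. □

Graber, Harris, Mazur, and Starr [10] showed that a family with sections over all curves contains a subfamily with rationally connected fibers. Plants supply only rational curves, so we need a substitute. Euler characteristics, which we use for this purpose, were studied as obstructions to rational points in [3]. The covering argument below is a standard device [4].

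We use two facts from [13, Ch. IV]. First, a smooth projective rationally connected variety has $\chi(\mathcal O)=1$. Second, every smooth projective variety has a dense open subset with a smooth proper fibration whose fibers are rationally connected, such that a very general fiber contains every rational curve that meets it.

*Lemma 4.2 (Lifting Rational Curves):* Let $Z\to\mathbf P^\ell$ be a morphism from a complex projective algebraic set of dimension at most $e$. Suppose that, for some $d>(\ell+1)e(e+1)$, every morphism $\mathbf P^1\to\mathbf P^\ell$ of degree $d$ lifts to $Z$. Then there are a smooth projective variety $X$ and a morphism $X\to Z$ such that the general fiber $F$ of the composite $\pi:X\to\mathbf P^\ell$ has $\chi(\mathcal O_F)=1$.

*Proof:* The lifts form countably many algebraic families. Hence some smooth irreducible family $\Sigma$ of lifts dominates the space of morphisms of degree $d$. Let $X_0$ be a resolution of the closure of the union of these curves. After shrinking $\Sigma$, the curves lift to $X_0$, and each lies in a fiber of the fibration just described. Call its base $B$.

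Choose a general $\sigma\in\Sigma$, let $X$ be the fiber containing it, and put $\gamma=\pi\sigma$. Then $\chi(\mathcal O_X)=1$. By generic smoothness, the members of $\Sigma$ lying in $X$ form, near $\sigma$, a submanifold $\Sigma'$ of codimension $\dim B\le e$. Its evaluation map to $X$ is submersive at a general point of $\sigma$. Consequently:

- the curves in $\Sigma'$ near $\sigma$ cover an open subset of $X$;
- $H^1(\sigma^*T_X)=0$;
- the image of $H^0(\sigma^*T_X)\to H^0(\gamma^*T_{\mathbf P^\ell})$ has codimension at most $e$.

Choose general coordinates $y_0,\dots,y_\ell$ on $\mathbf P^\ell$, and put $H_j=\pi^{-1}\{y_j=0\}$. By Bertini's theorem, $H=\sum H_j$ has simple normal crossings, and the coordinates of $\gamma$ have $(\ell+1)d$ distinct simple roots. There is an exact sequence

$$0\to\sigma^*T_X(-\log H)\to\sigma^*T_X\to\mathcal Q\to0,$$

where $\mathcal Q$ records the motion of those roots. The roots can be moved freely in $\mathbf P^\ell$, so $H^0(\gamma^*T_{\mathbf P^\ell})$ maps onto $H^0(\mathcal Q)$. It follows that $h^1(\sigma^*T_X(-\log H))\le e$. Thus every line bundle summand of $\sigma^*\Omega_X^1(\log H)$ has degree at most $e+1$. By semicontinuity, the same holds for nearby members of $\Sigma'$.

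Put $a=\ell+1$. Let $X'\to X$ be the pullback of the map $\mathbf P^\ell\to\mathbf P^\ell$ that raises each coordinate to the power $a$. Then $X'$ is smooth and projective, and $(\mathbf Z/a)^{\ell+1}$ acts on it with quotient $X$. For $1\le k\le\ell$, the bundle $\pi^*\mathcal O(-k)$ is the summand of the direct image of $\mathcal O_{X'}$ with the nontrivial character $(k,\dots,k)$.

Suppose that $H^j(X,\pi^*\mathcal O(-k))\ne0$ for such a $k$. By Hodge symmetry, $X'$ carries a holomorphic $j$-form $\omega\ne0$ with a nontrivial character. View $\omega$ as a section of the pullback of $\Omega_X^j(\log H)$. Some factor of the group, say the $i$th, acts nontrivially on $\omega$. That factor fixes the preimage of $H_i$ pointwise, together with the fibers of the bundle over it. So $\omega$ vanishes there.

Hence $\omega^{\otimes a}$ descends to a nonzero section of $\Omega_X^j(\log H)^{\otimes a}$ that vanishes on $H_i$. On each curve of $\Sigma'$ near $\sigma$, this section has at least $d$ zeros, while the summands of the bundle have degree at most $aj(e+1)<d$. It therefore vanishes on all these curves, a contradiction.

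So $\chi(\pi^*\mathcal O(-k))=0$ for $1\le k\le\ell$. The Koszul resolution of $F=H_1\cap\dots\cap H_\ell$ now gives

$$\chi(\mathcal O_F)=\sum_{k=0}^{\ell}(-1)^k\binom{\ell}{k}\chi\big(\pi^*\mathcal O(-k)\big)=1 .\qquad\square$$

*Theorem 4.3 (Bounded Order With Feedthrough):* Let

$$r\ge(m+p)\big(2+\log_2\min(m,p)\big)^2 .$$

There is $\nu_0=\nu_0(m,p,r)$ with the following property. If all $\nu_i\ge\nu_0$, then for each $q$ there is a nonempty open set of $r$-tuples of proper plants that no proper controller of order at most $q$ stabilizes.

*Proof:* Take $e=\ell+mp$, $d=(\ell+1)e(e+1)+1$, and $\nu_0=md+1$. If the conclusion fails, Lemmas 4.1 and 4.2 give a morphism $f:X\to Z$ with $\chi(\mathcal O_F)=1$. Let $R$ be the Grothendieck ring $K_0(\mathrm{Gr})$, and let $\mathfrak m$ be its ideal of classes of rank zero. We show first that $\mathfrak m^r\not\subset2R$ and then that $\mathfrak m^r\subset2R$.

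Let $\mathrm{Gr}'$ be the Grassmannian of $p$-dimensional subspaces. Taking left kernels identifies the chart $t\ne0$ of $\mathbf P^\ell$ with an open subset of $(\mathrm{Gr}')^r$. Over that chart, $Z$ is the incidence set

$$\{(\mathcal W,V_1,\dots,V_r):\ \mathcal W\cap V_i\ne0\text{ for all }i\}.$$

Extend the sheaves $\mathrm R^jf_*\mathcal O_X$ from the chart to coherent sheaves on $\mathrm{Gr}\times(\mathrm{Gr}')^r$ supported on the incidence set. Let $\xi$ be the alternating sum of their classes. By base change, the restriction $\xi_V\in R$ to a general $\mathrm{Gr}\times\{V\}$ has Euler characteristic $1$. In particular, $\xi_V\notin2R$.

The complementary pairs in $\mathrm{Gr}\times\mathrm{Gr}'$ form an affine bundle over $\mathrm{Gr}$. Hence $K_0(\mathrm{Gr}\times\mathrm{Gr}')=R\oplus\mathfrak a$, where $\mathfrak a$ is the kernel of restriction to that open set. Since Grassmannians are cellular,

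$$K_0\big(\mathrm{Gr}\times(\mathrm{Gr}')^r\big)=(R\oplus\mathfrak a)^{\otimes_R\,r}.$$

The class $\xi$ vanishes on each open set $\{\mathcal W\cap V_i=0\}$, so it lies in $\mathfrak a^{\otimes r}$. Classes in $\mathfrak a$ have rank zero. Therefore $\xi_V\in\mathfrak m^r$, and $\mathfrak m^r\not\subset2R$.

For the second claim, recall that $R$ is a direct summand of the Grothendieck ring of the full flag manifold. In that ring let $x_j=[\mathcal L_j]-1$, where $\mathcal L_1,\dots,\mathcal L_n$ are the tautological line bundles. All elementary symmetric functions of $x_1,\dots,x_n$ vanish, so $x_j^n=0$. The ideal $\mathfrak m$ is generated by the elementary symmetric functions $e_1,\dots,e_m$ of $x_1,\dots,x_m$.

For $1\le h\le m$, write $h=k2^j$ with $k$ odd, and put $\eta_h=e_{2^j}(x_1^k,\dots,x_m^k)$. Comparing coefficients of $T^h$ in

$$\prod_{\zeta^k=1}\ \prod_{i\le m}(1+\zeta x_iT)=\prod_{i\le m}(1+x_i^kT^k)$$

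shows that $\eta_h$ equals $ke_h$ plus a polynomial in $e_1,\dots,e_{h-1}$. So the $\eta_h$ generate $\mathfrak m$ modulo 2. Let $Q_h$ be the least power of two with $kQ_h\ge n$, so that $Q_h<2n/k$. Squaring is additive modulo 2, so $\eta_h^{Q_h}\in2R$. Finally,

$$\sum_{h\le m}Q_h<2n(1+\log_2m)\sum_{k\le m,\ k\text{ odd}}\frac1k\le n(1+\log_2m)(2+\ln m)\le r .$$

Every product of $r$ generators therefore contains some $\eta_h^{Q_h}$. Thus $\mathfrak m^r\subset2R$, a contradiction. □

We do not claim that this bound is sharp. Fancsali and Sziklai [5, Lemma 18] showed that, over any field, any $\sum_{k\le m}\lceil p/k\rceil$ subspaces of dimension $p$ in $n$-space are all met by one subspace of dimension $m$. So no argument resting on Lemma 4.1 alone can give a bound below $p\ln m$.

## V. Concluding Remarks

For strictly proper loops and plant orders at least $\min(m,p)$, the optimization problem of [2], posed for several plants at once, changes character at $r=m+p$. Below that number, the largest real part of the closed-loop poles is generically unbounded below over controllers of a fixed, sufficiently large order. From that number on, it is at least 1 on an open set, and raising the order does not help.

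The results have three limitations. First, some assumption on the plant orders is needed. For example, $mp$ generic strictly proper first-order plants are stabilized by a static gain, because the forms $K\mapsto B_iKC_i$ are independent. Second, Theorem 3.5 is proved only in continuous time, and its controllers use widely separated time scales, so we claim no robustness margin for them. Third, Theorem 4.3 concerns bounded order only, and its open set may depend on $q$.

## References

[1] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Berlin, Germany: Springer-Verlag, 1994.

[2] J. V. Burke, D. Henrion, A. S. Lewis, and M. L. Overton, "Stabilization via nonsmooth, nonconvex optimization," *IEEE Trans. Autom. Control*, vol. 51, pp. 1760–1769, 2006.

[3] H. Esnault, M. Levine, and O. Wittenberg, "Index of varieties over Henselian fields and Euler characteristics of coherent sheaves," *J. Algebraic Geom.*, vol. 24, pp. 693–718, 2015.

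[4] H. Esnault and E. Viehweg, *Lectures on Vanishing Theorems*. Basel, Switzerland: Birkhäuser, 1992.

[5] S. L. Fancsali and P. Sziklai, "Higgledy-piggledy subspaces and uniform subspace designs," arXiv:1409.6227.

[6] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, pp. 493–520, 1975.

[7] B. K. Ghosh and C. I. Byrnes, "Simultaneous stabilization and simultaneous pole-placement by nonswitching dynamic compensation," *IEEE Trans. Autom. Control*, vol. 28, pp. 735–741, 1983.

[8] B. K. Ghosh and X. A. Wang, "Sufficient conditions for generic simultaneous pole assignment and stabilization of linear MIMO dynamical systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[9] B. K. Ghosh and X. A. Wang, "On minimal degree simultaneous pole assignment problems," *Linear Algebra Appl.*, vol. 351–352, pp. 411–433, 2002.

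[10] T. Graber, J. Harris, B. Mazur, and J. Starr, "Rational connectivity and sections of families over curves," *Ann. Sci. École Norm. Sup.*, vol. 38, pp. 671–692, 2005.

[11] X. Ji, L. Wang, and W. Yu, "The exact stabilizability threshold for the Belgian chocolate problem," arXiv:2611.38786.

[12] T. Kailath, *Linear Systems*. Englewood Cliffs, NJ: Prentice-Hall, 1980.

[13] J. Kollár, *Rational Curves on Algebraic Varieties*. Berlin, Germany: Springer-Verlag, 1996.

[14] A. Postnikov, "Total positivity, Grassmannians, and networks," arXiv:math/0609764.

[15] J. Rosenthal and X. A. Wang, "Output feedback pole placement with dynamic compensators," *IEEE Trans. Autom. Control*, vol. 41, pp. 830–843, 1996.

[16] R. Saeks and J. Murray, "Fractional representation, algebraic geometry, and the simultaneous stabilization problem," *IEEE Trans. Autom. Control*, vol. 27, pp. 895–903, 1982.

[17] M. Vidyasagar, B. C. Levy, and N. Viswanadham, "A note on the genericity of simultaneous stabilizability and pole assignability," *Circuits Syst. Signal Process.*, vol. 5, pp. 371–387, 1986.

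[18] M. Vidyasagar and N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Trans. Autom. Control*, vol. 27, pp. 1085–1095, 1982.

[19] Q. Wang and D. Dong, "Fixed-order stabilization in the Belgian chocolate problem," arXiv:2612.44893.
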